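# The Price of Variance-Free Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Oh (2025) showed that value iteration with the bonus $c/N$, which uses no empirical variances, is minimax optimal up to logarithmic factors. We determine, up to constants, what such bonuses lose. In time-inhomogeneous tabular MDPs, every fixed nonincreasing function of the visit count incurs regret $\Omega(\sqrt{H^3SAK\log H})$ for large $K$, and this order is attained. The loss disappears when the bonus grows with the episode index. For i.i.d. initial states, a capped bonus $c_k/N$ with $c_k\propto\sqrt{k}$ has leading regret $O(\sqrt{H^3SAK})$, with no logarithmic factor. This guarantee needs no knowledge of $K$, comes with a tail bound at every confidence level, and extends to time-homogeneous MDPs with bounded rewards. The assumption on initial states cannot be dropped: if they form an arbitrary fixed sequence, growing bonuses also lose $\sqrt{\log H}$.

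## 1 Introduction

Since Azar et al. (2017), bonus-based algorithms for tabular reinforcement learning (RL) have approached the minimax regret by estimating variances. The algorithm EQO of Lee and Oh (2025) does without them. Its bonus $c/N$ depends only on the visit count $N$, and its analysis rests on *quasi-optimism*, which tolerates a controlled amount of underestimation.

The guarantees for EQO contain logarithmic factors. Zamir et al. (2026) have since removed all logarithms from the leading term of the regret, but their bonus again uses empirical variances. This raises a question: *Is variance estimation really dispensable, or does a bonus that sees only the visit count pay for its simplicity?*

The answer depends on two features that play no essential role in the existing analyses: whether the bonus grows over time, and how the initial states arrive. Our contributions are as follows.

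- **A logarithm-free bound without variances.** For i.i.d. initial states, a growing quasi-optimistic bonus attains the minimax rate up to a constant (Theorem 1). It matches both terms of the bound of Zamir et al. (2026) without knowing $K$, and it also controls the tail of the regret.
- **A lower bound for count bonuses.** A bonus that does not change over time loses $\sqrt{\log H}$, whatever its shape and tuning. Growing bonuses lose the same factor on some fixed sequence of initial states (Theorem 2).
- **A matching upper bound.** One fixed bonus loses only $\sqrt{\log H}$ on every such sequence (Theorem 3).

**Table 1.** Worst-case expected regret divided by $\sqrt{H^3SAK}$, for time-inhomogeneous MDPs and large $K$.

| Bonus | Empirical variance | i.i.d. initial states | Oblivious initial states |
|---|---|---|---|
| Lee and Oh (2026) | Not required | $O(\sqrt{\log(HSA)\log K})$ | $O(\sqrt{\log(HSA)\log K})$ |
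| Zamir et al. (2026) | Required | $O(1)$ | not treated |
| **Best static count bonus** | Not required | $\Theta(\sqrt{\log H})$ | $\Theta(\sqrt{\log H})$ |
| **Best growing count bonus** | Not required | $\Theta(1)$ | $\Theta(\sqrt{\log H})$ |

### 1.1 Related Work

**Variance-free exploration.** The closest works are Lee and Oh (2025, 2026). The second introduces EQO+, whose bonus is $\min\{c_{1,k}/N,c_{2,k}/\sqrt N\}$; Simchi-Levi et al. (2023) used a related bonus in bandits. Lee and Oh (2026) prove a logarithm-free bound for bandits with a constant coefficient, but their MDP bounds retain logarithms. Theorem 2 shows that the bandit result cannot carry over with constant coefficients. Tiapkin et al. (2022) and Cassel and Rosenberg (2026) avoid variance estimates through posterior sampling and ensembles, again up to logarithms.

**Exact minimax rates.** The minimax lower bounds are $\Omega(\sqrt{H^3SAK})$ for time-inhomogeneous MDPs and $\Omega(H\sqrt{SAK})$ for time-homogeneous ones (Domingues et al., 2021). For known $K$, Zamir et al. (2026) obtain expected regret $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$ with a variance-aware version of MOSS (Audibert and Bubeck, 2009). For time-homogeneous MDPs with bounded returns, Chen (2026) shows that no algorithm attains $O(H\sqrt{SAK})$.

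**Experimental design.** Our upper bound uses the optimality condition of Kiefer and Wolfowitz (1960). The connection between greedy sampling and optimal designs goes back to Wynn (1970), and Li et al. (2024) use designs over occupancy measures for reward-agnostic exploration. Here the design appears only in the analysis.

## 2 Preliminaries

### 2.1 Problem Setting

An episodic MDP has $S$ states, $A\ge2$ actions and horizon $H$. A *pair* $x$ means $(s,a)$ in a time-homogeneous MDP and $(h,s,a)$ in a time-inhomogeneous one. The number of pairs is $m=SA$ or $m=HSA$, respectively. Each visit to $x$ produces an independent draw of a reward and a next state from an unknown joint law, with mean reward $r(x)$ and transition law $P(\cdot\mid x)$.

In episode $k$ the agent executes a policy $\pi^k$ from an initial state $s_1^k$. With the usual value functions $V_h^\pi,V_h^*,Q_h^*$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
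The initial states are *i.i.d.* if they are drawn independently from an unknown distribution, which may be a point mass. They are *oblivious* if they form an arbitrary sequence fixed in advance.

### 2.2 Notations

$N^k(x)$ is the number of visits to $x$ before episode $k$, and $\hat r^k,\hat P^k$ are the empirical estimates. We write $Pf(x)=\sum_{s'}P(s'\mid x)f(s')$, $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Algorithm: Value Iteration with a Count Bonus

A *count bonus* is a family of numbers $b_{k,h}(n)\ge0$ that is nonincreasing in $n\ge1$. It may depend on $H,S,A,K$, but not on the data. We set $b_{k,h}(0)=\infty$.

> **Algorithm 1.** Input: a count bonus $b$ and a ceiling $M>0$.
>
> In episode $k$, set $V^k_{H+1}=0$ and compute, for $h=H,\dots,1$,
> $$Q_h^k(x)=\min\big\{M,\ \hat r^k(x)+b_{k,h}(N^k(x))+\hat P^kV^k_{h+1}(x)\big\},\qquad V_h^k(s)=\max_aQ_h^k(s,a),$$
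> with $Q_h^k(x)=M$ for unvisited pairs. Execute the greedy policy, breaking ties toward the smallest action index.

EQO is the case $b_{k,h}(n)=c_k/n$ and $M=H$. We call a bonus *static* if it does not depend on $k$. We call it *growing* if
$$b_{k,h}(n)-b_{k,h}(n')\le2\big(b_{k',h}(n)-b_{k',h}(n')\big)\qquad\text{for all }k\le k',\ n\le n'.$$
Static bonuses are growing. So are the bonuses of EQO and EQO+ with nondecreasing coefficients, because their slopes in $n$ have magnitude between $b/(2n)$ and $b/n$.

Our upper bound concerns the following bonus, which is growing for the same reason:
$$b_k(n)=\min\Big\{\frac{c_k}{n},\sqrt{\frac{c_k}{n}}\Big\}+\frac{\theta_k}{n},\qquad c_k=\gamma H\sqrt{k/m},\qquad\gamma\ge1.\tag{1}$$
With $\theta_k=0$, this is an instance of EQO+. The choice $\theta_k=\theta_k^*:=24H^2S\log(14HSmk^2)$ improves the lower-order term.

## 4 Theoretical Guarantees

### 4.1 Assumptions

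We adopt the boundedness condition of Lee and Oh (2025).

**Assumption 1 (Bounded value).** All rewards and all optimal values $V_h^*(s)$ lie in $[0,H]$.

The stronger *bounded reward* condition requires all rewards to lie in $[0,1]$. Set $\chi=1$ if the MDP is time-inhomogeneous or has bounded rewards. Otherwise set $\chi=\log(eH)$.

### 4.2 Regret Bound

**Theorem 1.** *Suppose Assumption 1 holds and the initial states are i.i.d. Run Algorithm 1 with $M=2H$ and the bonus (1), with either choice of $\theta_k$. For every $K$ and every $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le CH\sqrt{mK}\Big(\gamma+\frac{\chi+\log(1/\delta)}{\gamma}\Big)+CH^2Sm\,\ell^2+CHk_0,$$
*where $\ell=\log(14HSmK/\delta)$ and $k_0=m(48H^2S\ell)^2$. If $\theta_k=\theta_k^*$, the bound also holds with $k_0=\delta^{-1/2}$.*

The algorithm does not depend on $\delta$, so we can integrate over it.

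**Corollary 1.** *With $\gamma=\sqrt\chi$ and $\theta_k=\theta_k^*$, for every $K$,*
$$\mathbb E[\mathrm{Regret}(K)]\le CH\sqrt{\chi mK}+CH^2Sm\log^2(2HSAK).$$

**Discussion of Theorem 1.** The leading term is $\sqrt{H^3SAK}$ for time-inhomogeneous MDPs and $H\sqrt{SAK}$ for time-homogeneous MDPs with bounded rewards. Both match the lower bounds. Tuning $\gamma$ to $\delta$ gives the leading term $H\sqrt{mK(\chi+\log(1/\delta))}$.

For time-homogeneous MDPs with bounded value, this replaces the product $\log(HSA/\delta)\log(KH)$ under the square root in Lee and Oh (2025) by $\log(eH/\delta)$. Some unbounded factor must remain in that class, by Chen (2026). The theorem of Lee and Oh does allow arbitrary initial states and martingale rewards, and it has a smaller lower-order term.

### 4.3 The Price of Count Bonuses

**Theorem 2.** *There are absolute constants $\kappa,H_0>0$ such that the following holds for $H\ge H_0$, $S\ge4$, $A\ge2$ and $K\ge K_0(H,S,A)$. Run Algorithm 1 with any ceiling. Suppose that either*

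*(a) the bonus is static and the initial states are i.i.d., or*

*(b) the bonus is growing and the initial states are oblivious.*

*Then there are a time-inhomogeneous MDP with deterministic rewards in $[0,1]$ and initial states of the stated kind for which*
$$\mathbb E[\mathrm{Regret}(K)]\ge\kappa\sqrt{H^3SAK\log H}.$$

**Theorem 3.** *Consider a time-inhomogeneous MDP satisfying Assumption 1, with oblivious or i.i.d. initial states. Run Algorithm 1 with $M=2H$ and the static bonus*
$$b(n)=\min\Big\{\frac cn,\frac{H\sqrt c}{n^{3/4}}\Big\}+\frac{\theta_K^*}{n},\qquad c=H\sqrt{\frac{K}{m\log(eH)}}.$$
*Then $\mathbb E[\mathrm{Regret}(K)]\le C\sqrt{H^3SAK\log(eH)}+CH^3S^2A\log^2(2HSAK)$.*

**Discussion of Theorems 2 and 3.** The instances of Theorem 2(a) belong to the class studied by Zamir et al. (2026), whose bonus has no explicit dependence on $k$. Thus estimating variances and letting the bonus grow are two separate ways to reach the minimax rate. Doing neither costs a factor $\Theta(\sqrt{\log H})$.

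### 4.4 Sketch of Regret Analysis

#### 4.4.1 Quasi-optimism with a Surplus

Quasi-optimism compares the estimated value with the value of an optimal policy. We compare it with an arbitrary policy and retain a fraction of that policy's bonuses (Lemma 6). Consequently, when the executed policy collects little bonus, every fixed near-optimal policy is already well covered by the data. The underestimation is averaged along the fixed policy, so no union bound over pairs enters the leading term.

#### 4.4.2 Bounding the Cumulative Regret

The bonuses collected at $x$ sum to roughly $\int c_k\,d\log N^k(x)$. Earlier analyses bound this by $c_K\log N^{K}(x)$. When $c_k\propto\sqrt k$, the integral is $O(c_K)$ unless the count rises sharply late in the run.

To exclude such rises on average, we take a D-optimal design over near-optimal policies as the comparator. Small regret keeps the final counts from greatly exceeding the design. The surplus keeps the earlier counts from falling far below it. These two facts give an inequality that bounds the regret in terms of its own square root.

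#### 4.4.3 The Lower Bound

An episode can contain $L$ decisions of variance $H^2/L$ each. A bonus that cannot see variances must handle all values of $L$, which forces it to be of order at least $c/n$ across $\Omega(\log H)$ scales of $n$. We then offer entry to one unrewarding region at $\Omega(\log H)$ different prices, with the expensive offers made most often. At each scale the agent pays a constant fraction of its bonus.

## 5 Conclusion

Count bonuses can attain the minimax regret up to a constant when they grow over time and the initial states are i.i.d. Without either feature, the best achievable loss within the classes considered is $\Theta(\sqrt{\log H})$. Our lower bound does not cover schedules that shrink over time. We also leave open the exact factor for time-homogeneous MDPs with bounded value.

# Appendix

## A Definitions and Notations

Throughout the appendix, we divide all rewards, values and bonuses by $H$. Assumption 1 then places rewards and optimal values in $[0,1]$, and bounded rewards lie in $[0,1/H]$. In Theorem 1 we have $M=2$ and
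$$b_k(n)=\min\Big\{\frac{c_k}n,\sqrt{\frac{c_k}{Hn}}\Big\}+\frac{\theta_k}n,\qquad c_k=\gamma\sqrt{k/m},\qquad\theta_k^*=24HS\log(14HSmk^2).$$

For each pair $x$, draw an i.i.d. sequence $(R_i,s_i')_{i\ge1}$ in advance, and let the $i$-th visit reveal its $i$-th term. Define
$$\Sigma_{h,n}(x)=\sum_{i\le n}\big(R_i+V^*_{h+1}(s_i')-Q_h^*(x)\big),\qquad \xi_h^k(x)=\frac{\Sigma_{h,N^k(x)}(x)}{N^k(x)},$$
with $\xi_h^k(x)=0$ for unvisited pairs. The summands are centered, are bounded by $2$ in absolute value, and have variance $\sigma_h^2(x)\le1$. In a time-inhomogeneous MDP, $h$ always means the step belonging to $x$.

Let $\mathrm{gap}_h(x)=V_h^*(s)-Q_h^*(x)$, where $s$ is the state of $x$. Given an initial distribution, let $d_h^\pi(x)$ be the probability that $\pi$ visits $x$ at step $h$. Write
$$d(x)=\sum_hd_h(x),\qquad\langle d,f\rangle=\sum_{h,x}d_h(x)f_h(x).$$
The expected suboptimality of $\pi$ is then $\langle d^\pi,\mathrm{gap}\rangle$. Let $\mathcal D$ be the convex hull of the $d^\pi$ over deterministic Markov policies. Put $d^k=d^{\pi^k}$ and $\bar N^k(x)=\sum_{t<k}d^t(x)$.

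Finally, set
$$\iota=\log(14HSm/\delta),\qquad\beta=3HS\iota.$$
The norm $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

## B High-probability Events

**Lemma 1 (Freedman, 1975).** *Let $X_t$ be martingale differences with $\lambda X_t\le1$, where $\lambda>0$. With probability at least $1-e^{-y}$, for all $n$,*
$$\sum_{t\le n}X_t\le\lambda\sum_{t\le n}\mathbb E[X_t^2\mid\mathcal F_{t-1}]+y/\lambda.$$

**Lemma 2.** *With probability at least $1-\delta/2$, the following hold for all $x,h,k,K$. In (E1) and (E2), $N=N^k(x)\ge1$. Only (E3) and (E4) require i.i.d. initial states.*

- **(E1)** $|(\hat P^k-P)f(x)|\le Pf(x)/H+\beta/N$ for every $f$ with values in $[0,3]$.
- **(E2)** $|\xi_h^k(x)|\le\sigma_h^2(x)/(4H)+2\beta/N$.
- **(E3)** $|N^k(x)-\bar N^k(x)|\le\bar N^k(x)/2+2H\iota$.
- **(E4)** $\mathrm{Regret}(K)\le2\sum_{k\le K}\langle d^k,\mathrm{gap}\rangle+\iota$.

*Proof.* Apply Lemma 1 with $y=\iota$. For (E1), use $\lambda=1/H$ on the indicator of each next state, multiply by $f$, and sum. For (E2), use $\lambda=1/(4H)$. For (E3), use $\lambda=1/(2H)$ on the number of visits in each episode, whose conditional variance is at most $Hd^k(x)$. For (E4), use $\lambda=1$. Counting both signs, there are at most $7HSm$ applications. ∎

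The next bound follows the potential argument of Lee and Oh (2025).

**Lemma 3.** *Every $d\in\mathcal D$ satisfies $\langle d,\sigma^2\rangle\le2$.*

*Proof.* Write $V=V_h^*(s)$, $Q=Q_h^*(x)$ and $V'=V_{h+1}^*$. Since rewards and values lie in $[0,1]$,
$$\sigma_h^2(x)\le3r+PV'^2-Q^2\le3r+PV'^2-V^2+3(V-Q)=(3V-V^2)-P(3V'-V'^2).$$
This telescopes in expectation, and $3V-V^2\le2$. ∎

For $c>0$, define
$$Z_h^c(x)=\min\Big\{\sigma_h^2(x),\ \sup_{n\ge1}\frac{(|\Sigma_{h,n}(x)|-c/2)_+}{n}\Big\}.$$

**Lemma 4.** *For $p\ge1$, we have $\|Z_h^c(x)\|_p\le Cp\,\sigma_h^2(x)/c$. Moreover, under (E2), every number $b$ with $N^k(x)b\ge\max\{c,8\beta\}$ satisfies $|\xi_h^k(x)|\le b/2+Z_h^c(x)$.*

*Proof.* For $0<z<\sigma^2$, Lemma 1 with $\lambda=z/(2\sigma^2)$ gives $\mathbb P(Z>z)\le2e^{-cz/(4\sigma^2)}$. This proves the moment bound. For the second claim, $|\xi|-b/2$ is at most the supremum by definition, and at most $\sigma^2$ by (E2). ∎

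In a time-homogeneous MDP, the agent can visit a pair at many different steps. The next lemma controls all of them at once.

**Lemma 5.** *There are deterministic numbers $v_h(x)\ge0$, with $\langle d,v\rangle\le C$ for all $d\in\mathcal D$, such that*
$$Y_\lambda(x)=\sup_{n\ge0,\,h}\big\{\lambda\Sigma_{h,n}(x)-\lambda^2nv_h(x)\big\}$$
*satisfies $\|Y_\lambda(x)\|_p\le C(\chi+p)$ for all $\lambda\in(0,1/2]$ and $p\ge1$.*

*Proof.* With $v=\sigma^2$, Lemma 1 gives $\mathbb P(Y_\lambda>y)\le e^{-y}$ in the time-inhomogeneous case and $He^{-y}$ in general. It remains to treat time-homogeneous MDPs with bounded rewards, for which we use dyadic chaining over $h$.

Write $V_u=V_u^*$. Backward induction gives $0\le V_u-V_{u+1}\le1/H$. Hence, for every pair $x$ with state $s$,
$$V_u(s)-PV_u(x)+1/H\ge0.\tag{2}$$

Let $I=\lceil\log_2H\rceil$ and $u_i(h)=2+2^{I-i}\lfloor(h-1)/2^{I-i}\rfloor$, so that $u_0(h)=2$ and $u_I(h)=h+1$. For $i\in[I]$, put $f_{i,h}=V_{u_{i-1}(h)}-V_{u_i(h)}$. Then
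$$V_{h+1}=V_2-\sum_{i=1}^If_{i,h},\qquad0\le f_{i,h}\le2^{1-i}.$$
As $h$ varies, $f_{i,h}$ is constant on each of at most $2^i$ intervals.

Every $f$ with values in $[0,\omega]$ satisfies
$$\mathrm{Var}_x(f)\le Pf^2(x)-f(s)^2+2\omega\,(f(s)-Pf(x))_+ .$$
Apply this to $f_{i,h}$ and sum in expectation along a trajectory. The first two terms telescope within each interval and contribute at most $2^i4^{1-i}$ in total. By (2), the positive part is at most $V_{u_{i-1}(h)}(s)-PV_{u_{i-1}(h)}(x)+1/H$. These quantities have expected sum at most $2$, because $V_{u_{i-1}(h)}$ is nonincreasing in $h$. So the total variance at level $i$ is at most $12\cdot2^{-i}$. The same argument bounds the total variance of $V_2$ by $5$, and each reward has variance at most $H^{-2}$. Therefore
$$v_h(x)=\mathrm{Var}_x\big(R+V_2(s')\big)+\sum_{i=1}^I2^{i/2}\,\mathrm{Var}_x(f_{i,h})$$
satisfies $\langle d,v\rangle\le C$.

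Regard $R+V_2(s')$ as level $0$. Apply Lemma 1 to each of the at most $2^i$ centered sums at level $i$, with parameter $2^{i/2}\lambda$ and failure probability $e^{-y-2i-1}$. With probability at least $1-e^{-y}$, adding these bounds gives
$$Y_\lambda(x)\le\sum_{i\ge0}2^{-i/2}(y+2i+1)\le C(1+y).\qquad∎$$

## C Proof of Theorem 1

### C.1 Quasi-optimism with a Surplus

For $N=N^k(x)$ and $b=b_k(N)$, define
$$w^k(x)=\min\{b,1/H\},\qquad z_h^k(x)=\min\{3,\ b+\xi_h^k(x)_++2\beta/N\}.$$

**Lemma 6.** *Let $M=2$ and suppose (E1) holds. Fix an episode $k$ and numbers $Z_h(x)\ge0$. Suppose that every pair with $b<2$ satisfies*
$$\text{(i) } Nb\ge8\beta,\qquad\text{(ii) } \xi_h^k(x)\ge-b/2-Z_h(x)\ \text{ for all }h.$$
*Then, for every initial distribution and every $d\in\mathcal D$,*
$$\langle d^k,\mathrm{gap}\rangle+\langle d,w^k\rangle\le30\big(\langle d^k,z^k\rangle+\langle d,\mathrm{gap}+Z\rangle\big).$$

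*Proof.* We use the $(1\pm1/H)$ recursion of Azar et al. (2017) in both directions. Let $D_h=V_h^k-V_h^*\in[-1,2]$. For a visited pair $x$ with state $s$,
$$Q_h^k(x)-V_h^*(s)\le b+\xi_h^k(x)-\mathrm{gap}_h(x)+\hat P^kD_{h+1}(x),\tag{3}$$
with equality if $Q_h^k(x)<2$. All functions defined below vanish at step $H+1$.

*Lower bound on $D$.* By linearity, we may take $d=d^\pi$. Along the actions of $\pi$, define
$$U_h=\tfrac14w^k+(1-\tfrac1H)PU_{h+1},\qquad W_h=\min\{2,\ \mathrm{gap}_h+Z_h+(1+\tfrac1H)PW_{h+1}\}.$$
Then $0\le U_h\le1/4$. We show $D_h\ge U_h-W_h$ by backward induction. The claim is immediate if $W_h(s)=2$ or $Q_h^k(x)=2$. Otherwise $b<2$, and equality in (3), the induction hypothesis, (E1) and (ii) give
$$D_h(s)\ge\frac b2-\frac{2\beta}N-Z_h-\mathrm{gap}_h+(1-\tfrac1H)PU_{h+1}-(1+\tfrac1H)PW_{h+1}.$$
By (i), $b/2-2\beta/N\ge b/4\ge w^k/4$, which completes the induction. Let $\bar D$ be the average of $D_1$ under the initial distribution. Unrolling the recursions yields
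$$\bar D\ge\frac1{4e}\langle d,w^k\rangle-e\langle d,\mathrm{gap}+Z\rangle.$$

*Upper bound on $D$.* Along the actions of $\pi^k$, define
$$U_h'=\min\{3,\ z_h^k+(1+\tfrac1H)PU'_{h+1}\},\qquad W_h'=\mathrm{gap}_h+(1-\tfrac1H)PW'_{h+1}.$$
Here $0\le W_h'\le V_h^*-V_h^{\pi^k}\le1$. We claim that $D_h\le U_h'-W_h'$. This is immediate if $U_h'(s)=3$. Otherwise $N>0$, and it follows from (3), the induction hypothesis and (E1). Hence
$$\bar D\le e\langle d^k,z^k\rangle-e^{-1}\langle d^k,\mathrm{gap}\rangle.$$
Combining the two bounds and using $4e^2<30$ proves the lemma. ∎

We now check that the bonus (1) satisfies the hypotheses for $k>k_0$, with $Z=Z^{c_k}$, under (E2).

- If $b<2$, then $Nb\ge c_k/(2H)$. So (i) holds once $c_k\ge48H^2S\iota$. With $\theta_k=\theta_k^*$, it also holds once $k^2\ge1/\delta$.
- If $N\ge Hc_k$, then $Nb\ge c_k$, and Lemma 4 gives (ii). If $N<Hc_k$, then $b\ge1/H$, and (E2) with (i) gives $|\xi|\le b/2$.

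### C.2 Growth of the Visit Counts

Fix $K$. If $c_K<4\iota$, then $K\le16m\iota^2$ and the theorem is trivial. Assume otherwise, and define
$$\nu=Hc_K,\qquad R_0=mc_K=\gamma\sqrt{mK},\qquad n_k(x)=\nu+\bar N^k(x).$$
By (E3),
$$\tfrac12n_k(x)\le\nu+N^k(x)\le\tfrac32n_k(x).\tag{4}$$

Let $\bar d$ maximize $\sum_x\log(\nu+Kd(x))$ over
$$\mathcal D_0=\{d\in\mathcal D:\langle d,\mathrm{gap}\rangle\le R_0/K\}.$$
This comparator is deterministic. Put $\bar n(x)=\nu+K\bar d(x)$ and
$$y_k=\langle d^k,\mathrm{gap}\rangle+\langle\bar d,w^k\rangle\in[0,2],\qquad T=1+\frac1{R_0}\sum_{k\le K}y_k.$$
By (E4), it suffices to bound $R_0T$. For $i\ge1$ with $2^i\le K$, let $\mathcal I_i=[2^i,2^{i+1})\cap[K]$ and $\rho_i=K/2^i$.

**Lemma 7.** *Under (E3), the sums $G_i(x)=\sum_{k\in\mathcal I_i}d^k(x)/n_k(x)$ satisfy*
$$\Big(\frac1m\sum_xG_i(x)^2\Big)^{1/2}\le C\sqrt T\,\rho_i^{3/8}.$$

*Proof.* First-order optimality of $\bar d$ gives $\sum_x(\nu+Kd(x))/\bar n(x)\le m$ for all $d\in\mathcal D_0$. The mixture
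$$d=\frac1{TK}\sum_{k\le K}d^k+\Big(1-\frac1T\Big)d^{\pi^*}$$
belongs to $\mathcal D_0$ and satisfies $\nu+Kd\ge n_{K+1}/T$. Therefore
$$\frac1m\sum_x\frac{n_{K+1}(x)}{\bar n(x)}\le T.\tag{5}$$

Next, for every $k\le K$, (4) gives $w^k\ge c_k/(\nu+N^k)\ge2c_k/(3n_k)$. Choose $t\in[2^{i-1},2^i)$ with $y_t\le R_0T/2^{i-1}$. Since $c_t\ge c_K(2\rho_i)^{-1/2}$,
$$\frac1m\sum_x\frac{\bar n(x)}{n_t(x)}\le1+\frac{3Ky_t}{2mc_t}\le CT\rho_i^{3/2}.\tag{6}$$
By the Cauchy–Schwarz inequality, (5) and (6) imply
$$\frac1m\sum_x\Big(\frac{n_{K+1}(x)}{n_t(x)}\Big)^{1/2}\le CT\rho_i^{3/4}.$$

Finally, $d^k(x)\le H\le n_k(x)$, and $u\le2\log(1+u)$ on $[0,1]$. Hence
$$G_i(x)\le2\log\frac{n_{K+1}(x)}{n_t(x)}\le8\Big(\frac{n_{K+1}(x)}{n_t(x)}\Big)^{1/4}.$$
Squaring and averaging completes the proof. ∎

### C.3 Bounding the Cumulative Regret

Set $p=\log(8/\delta)\ge2$, $q=\chi+p$ and $k_1=\max\{k_0,8mq\}$. Sums over $i$ below run over the epochs $\mathcal I_i$ that contain an episode $k>k_1$. For these epochs, $\lambda_i:=\sqrt{mq/2^i}\le1/2$. Define
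$$\widehat Y_i=\Big(\frac1m\sum_xY_{\lambda_i}(x)^2\Big)^{1/2}.$$

Because $\bar d$ is deterministic, Minkowski's inequality and Lemmas 3–5 give
$$\Big\|\sum_{k\le K}\langle\bar d,Z^{c_k}\rangle\Big\|_p\le\frac{Cq}{\gamma}\sqrt{mK},\qquad\Big\|\sum_i\rho_i^{-1/8}\widehat Y_i\Big\|_p\le Cq.\tag{7}$$
By Markov's inequality, each of these two variables exceeds $e$ times its norm with probability at most $\delta/8$. We work on the event that neither does and that (E1)–(E4) hold. This event has probability at least $1-\delta$.

For $k\in\mathcal I_i$, we claim that
$$z_h^k(x)\le\lambda_iv_h(x)+\frac{4\big(c_k+Y_{\lambda_i}(x)/\lambda_i\big)}{n_k(x)}+f(N^k(x)),\tag{8}$$
where
$$f(u)=\min\Big\{3,\ 2\sqrt{\frac{c_K}{Hu}}\,\mathbf 1\{u<\nu\}+\frac{\theta_K+4\beta}{u}\Big\}.$$
If $N\ge\nu$, this follows from the definition of $Y_{\lambda_i}$ and from $1/N\le4/n_k$. If $N<\nu$, it follows from (E2) and $1/H\le\sqrt{c_K/(HN)}$. We sum each term of (8) against $d^k$ over $k_1<k\le K$.

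*First term.* By Lemma 5, it contributes at most $C\sum_k\sqrt{mq/k}\le C\sqrt{qmK}$.

*Second term.* On $\mathcal I_i$ we have $c_k\le\gamma\sqrt{2K/m}\,\rho_i^{-1/2}$, and $1/\lambda_i=\sqrt{K/(mq)}\,\rho_i^{-1/2}$. By the Cauchy–Schwarz inequality, Lemma 7 and (7), the contribution is at most
$$C\sqrt{mKT}\sum_i\rho_i^{-1/8}\big(\gamma+\widehat Y_i/\sqrt q\big)\le C(\gamma+\sqrt q)\sqrt{mKT}.$$
The growth of $c_k$ is what makes this series geometric.

*Third term.* Fix $x$. Episodes with $\bar N^k(x)<8H\iota$ contribute at most $27H\iota$. In the other episodes, (E3) gives $\bar N^{k+1}\le8N^k$. Since $f$ is nonincreasing,
$$d^k(x)f(N^k)\le\int_{\bar N^k}^{\bar N^{k+1}}f(u/8)\,du.$$
The total over all pairs is therefore at most
$$m\Big(27H\iota+8\int_0^{HK}f(u)\,du\Big)\le CR_0+CHSm\ell^2.$$

Write $B=\sqrt{mK}(\gamma+q/\gamma)$. Then $R_0\le B$, $\sqrt{qmK}\le B$ and $(\gamma+\sqrt q)^2mK\le2BR_0$. Bound $y_k$ by $2$ for $k\le k_1$, and by Lemma 6 with $d=\bar d$ for $k>k_1$. Together with (7) and the three estimates, this gives
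$$R_0T\le C\sqrt{B\cdot R_0T}+C\big(B+HSm\ell^2+k_0\big).$$
Hence $R_0T\le C(B+HSm\ell^2+k_0)$. Applying (E4) and restoring the factor $H$ proves Theorem 1. ∎

## D Proof of Theorem 2

**Proposition 1.** *There is an absolute constant $\kappa'>0$ with the following property. Let $H$ be sufficiently large, and let $K$ be even and sufficiently large in terms of $H$ and $A$. For every growing bonus, there are a four-state time-inhomogeneous MDP with deterministic rewards in $[0,1/H]$ and a sequence of initial states such that*
$$\mathbb E[\mathrm{Regret}(2K)]\ge\kappa'\sqrt{HAK\log H}.$$
*If the bonus is static, the sequence can be taken constant.*

*Proof of Theorem 2.* Use $S'=\lfloor S/4\rfloor$ disjoint components. The decisions of Algorithm 1 within a component depend only on that component's data and on the current bonus.

For (b), assign the episodes to the components cyclically. Each component sees a growing bonus, and we choose its instance by Proposition 1. For (a), use identical components and start in a uniformly random one. Each receives at least $\lfloor K/S'\rfloor$ episodes with probability at least $1/2$, independently of its own samples.

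In both cases the total expected regret is $\Omega(S'\sqrt{HA(K/S')\log H})$. Multiplying by $H$ proves the theorem. ∎

We now prove Proposition 1. Below, $o(1)$ and $O(\sqrt K)$ refer to $K\to\infty$ with $H,A$ fixed, uniformly over bonuses and ceilings. Define
$$J=\lfloor\log_{64}H\rfloor,\qquad\epsilon=\sqrt{HAJ/K},\qquad n_j=\lceil4^j/\epsilon^2\rceil\quad(j\in[J]).$$
Our goal is expected regret $\Omega(\epsilon K)$, with an absolute constant. For $n\le K$, put
$$\tilde b_{k,h}(n)=b_{k,h}(n)-b_{k,h}(K),\qquad\bar b_h(n)=\max_{k\le K}\tilde b_{k,h}(n).$$
Sections D.1 and D.2 reach the goal unless the bonus satisfies two estimates. Section D.3 reaches it when both hold.

### D.1 The Bonus Cannot Be Too Large

We may assume that, for all integers $n$ with $2H\epsilon K/A\le n\le K/A$,
$$\sum_h\bar b_h(n)\le\frac{4\epsilon K}{An}.\tag{9}$$

Suppose this fails for some $n$. Choose $0\le\Delta_h\le\bar b_h(n)/2$ with $\sum_h\Delta_h=2\epsilon K/(An)\le1/H$. Consider the one-state MDP in which action $A$ pays $\Delta_h$ at step $h$ and the other actions pay nothing.

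After episode $K$, the growth condition gives $\tilde b_{k,h}(n)\ge\Delta_h$. Thus action $A$ can be selected at step $h$ with count at least $K$ only if all other actions at that step have count above $n$. During $2K$ episodes, the other actions are therefore played at least $\min\{K,(A-1)n\}\ge An/2$ times at each step. The regret is at least $\epsilon K$.

### D.2 The Bonus Cannot Be Too Small

We may further assume that, for each $j\in[J]$, all but at most $4^j$ of the steps $h\in[2,H/2]$ satisfy
$$\tilde b_{k,h}(n_j)\ge\epsilon4^{-j}/32\qquad\text{for all }k>K/2.\tag{10}$$

Otherwise, choose a set $\mathcal H$ of $L=4^j$ violating steps. By the growth condition, $\tilde b_{k,h}(n_j)\le\epsilon/(16L)$ for $h\in\mathcal H$ and $k\le K/2$. We consider only these first $K/2$ episodes.

*The instance.* The first step leads to states $s_0,s_+,s_-$ with probabilities $1/5,2/5,2/5$, under every action.

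- The states $s_+$ and $s_-$ are absorbing. In them, action $1$ pays $3/(4H)$ and $1/(4H)$, respectively, and the other actions pay nothing.
- In $s_0$, every action pays $1/(2H)$. At steps in $\mathcal H$, action $A$ moves to $s_+$ with probability $(1+\epsilon)/(8L)$ and to $s_-$ with probability $1/(8L)$. In all other cases the agent stays in $s_0$.

Fix $h\in\mathcal H$ and let $\omega=(H-h)/(4H)\ge1/8$. Each later step in $\mathcal H$ adds at most $\epsilon\omega/(8L)$ to the value of $s_0$. Hence $V^*_{h+1}(s_0)$ exceeds $(H-h)/(2H)$ by at most $\epsilon\omega/8$. Every action other than $A$ at $(h,s_0)$ therefore has gap at least
$$\frac1{8L}\Big(\epsilon\omega-\frac{3\epsilon\omega}8\Big)\ge\frac{\epsilon}{128L}.$$
Every policy reaches $(h,s_0)$ with probability at least $\frac15\cdot\frac58=\frac18$. So it is visited at least $K/17$ times, with probability $1-o(1)$.

*Regular episodes.* Call episode $k$ *regular* if both of the following hold at all steps from $2$ onward:

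- $\pi^k$ selects action $1$ in $s_+$ and $s_-$, and these pairs have count at least $\lceil0.3k\rceil$.
- All counts in $s_0$ are at most $\lceil0.3k\rceil$.

An action other than $1$ is selected in $s_\pm$ at a step $i$ only if its count $N$ satisfies $\bar b_i(N)>1/(4H)$. By (9), this forces $N=O(\sqrt K)$. Such actions are therefore played $O(\sqrt K)$ times in total. A policy that selects one plays it with probability at least $2/5$, so the expected number of episodes with such a policy is also $O(\sqrt K)$. By the law of large numbers, with probability $1-o(1)$ the count conditions hold for all $k\ge K^{3/4}$. Thus, with probability $1-o(1)$, at most $2K^{3/4}<n_j$ episodes are irregular.

*Underestimation.* Let $\hat p_+,\hat p_-$ be the empirical frequencies of $s_+,s_-$ among the first $n$ samples of $(h,s_0,A)$. Consider the event
$$\hat p_+-\hat p_-\le-\frac{\epsilon}{2L}\qquad\text{for all }n\in[n_j,2n_j].\tag{11}$$
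The increments have mean $\epsilon/(8L)$ and variance $(1+o(1))/(4L)$. By Donsker's theorem, the probability of (11) tends to the probability that a standard Brownian motion stays below $-5t/4$ for $t\in[1,2]$. This is a positive absolute constant.

Suppose (11) holds, the episode is regular, and action $A$ is selected at $(h,s_0)$ with count in $[n_j,2n_j]$. Then action $1$ has $Q$-value below $M$, so $V_{h+1}^k(s_0)<M$. With $F=\sum_{i>h}b_{k,i}(\lceil0.3k\rceil)$, regularity gives
$$V^k_{h+1}(s_0)\ge2\omega+F,\qquad V^k_{h+1}(s_+)\le3\omega+F,\qquad V^k_{h+1}(s_-)\le\omega+F.$$
Consequently,
$$Q_h^k(s_0,A)-Q_h^k(s_0,1)\le\tilde b_{k,h}(n_j)+\omega(\hat p_+-\hat p_-)\le0,$$
which contradicts the selection of $A$.

So, with probability bounded below by an absolute constant, action $A$ is played at $(h,s_0)$ at most $2n_j\le K/34$ times, and other actions are played there at least $K/34$ times. Summing the gaps over the $L$ steps gives expected regret $\Omega(\epsilon K)$.

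### D.3 Charging for Every Scale

Assume (9) and (10). For $j\in[J]$, define
$$a_j=An_j=(1+o(1))\frac{4^jK}{HJ},\qquad p_j=4^{-J-j},\qquad g_j=2^{-10}H\epsilon4^{-j}.$$
By (9), all but $H/8$ steps satisfy $\bar b_h(\lceil n_j/100\rceil)\le3200J\epsilon4^{-j}$, which is at most $g_j$ for large $H$. We can therefore choose distinct steps $h_1,\dots,h_J\in[2,H/4]$ with
$$\bar b_{h_j}(\lceil n_j/100\rceil)\le g_j.\tag{12}$$

*The instance.* The states are *wait*, *gate*, *arena* and *sink*. The last two are absorbing.

- An episode that starts in *wait* is routed independently of the actions. With probability $p_j$, it waits and then reaches *gate* at step $h_j$. We call this *offer $j$*. With the remaining probability, which exceeds $1/2$, it reaches *sink* at step $2$.
- At offer $j$, action $A$ *refuses*: it pays $g_j$ and leads to *sink*. Every other action *accepts*: it pays nothing and leads to *arena*.

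There are no other rewards, and $g_j\le1/H$ for large $K$. Accepting offer $j$ has gap $g_j$.

For a growing bonus, the *window* consists of episodes $K/2+1,\dots,K$. These start in *wait*, and all others start in *sink*. For a static bonus, every episode starts in *wait*, and the window consists of the first $K/2$ episodes. In both cases, the inequality in (10) applies throughout the window.

*Heavy episodes are rare.* Fix $j$. Call a window episode *heavy* if the pairs its policy selects in *sink*, at steps $2,\dots,H$, have $\sum_h\bar b_h(N^k)>g_j$. We first count the heavy episodes that are routed directly to *sink*.

Let $n^-=\lceil n_j/H\rceil$ and $n^+=\lfloor K/A\rfloor$. At most $HAn^-\le2a_j$ of these episodes play a pair in *sink* with count below $n^-$. At each step, a given count is played at most $A$ times. So, by (9), the sum of $\bar b$ over the remaining ones is at most
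$$A\sum_{n=n^-}^{n^+}\sum_h\bar b_h(n)+K\sum_h\bar b_h(n^+)\le C\epsilon K\Big(1+\log\frac{n^+}{n^-}\Big)\le C\epsilon KJ.$$
Hence there are at most $2a_j+C\epsilon KJ/g_j\le CJ^2a_j$ such episodes.

Heaviness is determined before the routing. The expected number of heavy episodes that receive offer $j$ is therefore at most $CJ^2p_ja_j$. For large $H$, this is at most $a_j/100$.

*Other offers are accepted.* Consider a window episode that is not heavy. Suppose *arena* has been entered at most $a_j$ times, and offer $j$ has been refused at least $\lceil n_j/100\rceil$ times.

At each step, some action in *arena* has count at most $n_j$. At least $H/8$ of the steps after $h_j$ satisfy (10). With $F=\sum_{h\ge h_j}b_{k,h}(K)$, these facts and (12) give
$$Q^k_{h_j}(\mathit{gate},1)\ge\min\{M,F+4g_j\},\qquad Q^k_{h_j}(\mathit{gate},A)\le\min\{M,F+3g_j\}.$$
Thus the policy accepts offer $j$.

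*Summing the costs.* Let $E_j$ be the total number of accepted offers of types $1,\dots,j$. Consider the first $\lceil a_j/(2p_j)\rceil$ episodes of the window. They fit in the window because $64^J\le H$. With probability at least $0.9-o(1)$, all of the following hold in these episodes:

- Offer $j$ is made at least $0.45a_j$ times.
- Offers of types above $j$ are made at most $a_j/2$ times.
- At most $0.1a_j$ offers of type $j$ fall in heavy episodes.

On this event, either $E_j\ge a_j/2$, or *arena* is entered at most $a_j$ times during these episodes. In the second case, at least $0.45a_j-0.1a_j-\lceil n_j/100\rceil\ge a_j/3$ offers of type $j$ are accepted. Therefore $\mathbb E[E_j]\ge a_j/4$.

Set $g_{J+1}=0$. Since $g_ja_j\ge2^{-10}\epsilon K/J$, summation by parts gives
$$\mathbb E[\mathrm{Regret}(2K)]\ge\sum_{j=1}^J(g_j-g_{j+1})\,\mathbb E[E_j]\ge\frac3{16}\sum_{j=1}^Jg_ja_j=\Omega(\epsilon K).$$
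This proves Proposition 1. ∎

## E Proof of Theorem 3

By conditioning, we may assume the initial states are deterministic. Let $\Lambda=\log(eH)$. After normalization,
$$c=\sqrt{K/(m\Lambda)},\qquad b(n)=\min\{c/n,\ \sqrt{Hc}\,n^{-3/4}\}+\theta_K^*/n.$$
If $c<2$, then $K\le4m\Lambda$ and there is nothing to prove. Take $\delta=K^{-2}$, so that $\theta_K^*=8\beta$ and condition (i) of Lemma 6 holds. Define
$$Z'(x)=\sup_{n\ge1}\Big(\frac{|\Sigma_{h,n}(x)|}{n}-\alpha n^{-3/4}\Big)_+,\qquad\alpha=\tfrac12\sqrt{Hc}.$$
Under (E2), condition (ii) holds with $Z=Z^c+Z'$. This follows from Lemma 4 when the minimum in $b(n)$ is its first term, and from the definition of $Z'$ otherwise.

Apply Lemma 6 to the occupancy $d^{*,k}$ of an optimal policy from $s_1^k$. The failure of (E1) or (E2) contributes at most $1$ to the expected regret, so
$$\mathbb E[\mathrm{Regret}(K)]\le1+30\sum_k\mathbb E\langle d^{*,k},Z^c+Z'\rangle+30\,\mathbb E\sum_k\langle d^k,z^k\rangle.\tag{13}$$

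*Underestimation.* Let $\Gamma_i=\max_{n\le2^{i+1}}|\Sigma_{h,n}(x)|$. Doob's inequality gives $\mathbb E\Gamma_i^4\le C4^i$. Splitting $n$ into dyadic ranges and using $(\Gamma-t)_+\le\min\{\Gamma,\Gamma^4/t^3\}$, we obtain
$$\mathbb EZ'(x)\le\sum_{i\ge0}2^{-i}\,\mathbb E(\Gamma_i-\alpha2^{i/4})_+\le C\sum_{i\ge0}\min\{2^{-i/2},\,2^{i/4}\alpha^{-3}\}\le\frac{C}{Hc}.$$
Together with Lemmas 3 and 4, this bounds the first sum in (13) by $CK/c$.

*Overestimation.* The function $z^k$ is determined before episode $k$, so in expectation we may sum it along the realized trajectories. We have
$$z^k\le\min\{3,\ b+2\beta/N\}+\sigma^2/c+(\xi^k-\sigma^2/c)_+.$$
Each pair is visited at most once per episode, so each of its count values is used at most once.

For the first term, put $\nu=c^2/H^2$. Comparison with an integral bounds the contribution of $x$ by
$$4c+c\log\big(1+N^{K+1}(x)/\nu\big)+C\beta\log(eK).$$
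The counts sum to $HK$, and $HK/(m\nu)=H^3\Lambda$. By Jensen's inequality, the total is at most $Cmc\Lambda+Cm\beta\log(eK)$.

The second term contributes at most $2K/c$, by Lemma 3.

For the third term, we use the identity of Spitzer (1956): a random walk $W_n$ with i.i.d. integrable steps and $W_0=0$ satisfies
$$\sum_{n=1}^N\frac{\mathbb E(W_n)_+}{n}=\mathbb E\max_{0\le n\le N}W_n.$$
Take $W_n=\Sigma_{h,n}(x)-n\sigma_h^2(x)/c$. Lemma 1 with $\lambda=1/c$ bounds the right side by $c$. The third term therefore contributes at most $mc$.

Substituting into (13) gives
$$\mathbb E[\mathrm{Regret}(K)]\le C\big(K/c+mc\Lambda+m\beta\log(eK)\big)\le C\sqrt{mK\Lambda}+CHSm\log^2(2HSAK).$$
Multiplying by $H$ and using $m=HSA$ completes the proof. ∎
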